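# A Short Statistical Analysis of the Idealized Smoothed Splitting Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Cérou, Guyader, Rubinstein and Vaisman on the *smoothed splitting method* (SSM), and we correct its statement on the bias. The setting is theirs: each step draws an i.i.d. sample, and the volume of the nested sets is continuous in the level. One equivalence of events reduces strong consistency and asymptotic normality to classical facts on uniform order statistics. The same construction bounds the number of steps, and a telescoping sum gives the bias. The bias constant of the original statement does not hold for every admissible choice of levels, and we give a necessary and sufficient condition for it.

**Keywords.** Rare Event, Counting, Splitting, Order Statistics.

## 1 Introduction: The Idealized Splitting Estimator

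This note simplifies the proof of Theorem 4.1 in [7]. That theorem concerns an estimator $\widehat\ell$ of a small probability $\ell$, obtained by repeatedly keeping a proportion $\rho$ of $N$ sample points. It has four parts: strong consistency, an exponential bound for the number of steps, asymptotic normality, and the bias to order $1/N$.

In [7] the first two parts are derived from the Dvoretzky–Kiefer–Wolfowitz inequality, and consistency is treated only when $\log\ell/\log\rho$ is not an integer. The last two parts are referred to [4], which builds on [5] and is the closest earlier work. As we recall them, the proofs in [4, 5] pass to uniform order statistics and show that the number of steps stabilizes. They then combine the errors of the successive levels with the conditional error of the last step, and [4] obtains the bias by a second-order expansion.

For related central limit theorems see [9, 2], where a fixed number of points is discarded at each step, and [6], which treats Markov chain resampling under regularity assumptions. When the level is placed at the first rejected point, the estimator is unbiased. This is proved by a functional equation in [3] and by martingales in [1].

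We keep the passage to uniform variables, spreading the atom at the target level as in [3]. The rest of the proof consists of two identities:

1. The event $\{\widehat\ell\ge x\}$ equals an event $\{Q(x)\le\ell\}$, where $Q(x)$ is a product with a *deterministic* number of factors. Up to an error of order $1/N$, its logarithm is a sum of independent variables.
2. The bias is an explicit series of nonnegative terms, each already of order $1/N$.

The first identity is the inversion familiar from renewal theory [8]. We combine it with Rényi's representation [11], which is also used in nested sampling [12]. The second extends the martingale argument of [1] to an arbitrary position of the level.

Together they remove the uniform empirical process bound, the conditional limit theorem for the last step and the expansion of the bias. They also cover the case of an integer $\log\ell/\log\rho$, where the number of steps does not stabilize.

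**The fourth part of the theorem needs a correction.** According to [7], the position of a level between two consecutive sample points is immaterial. This is true for the first three parts, which we prove as stated for every choice. It is false for the bias. We prove a formula valid for every choice, which shows exactly when the constant of [7] is right.

Section 2 describes the setting and the algorithm. Section 3 contains the theorem and its proof, and Section 4 concludes. The Appendix, which the proof does not use, computes the bias of the binary search under additional assumptions.

## 2 Presentation of the i.i.d. SSM

For a SAT formula in $n$ variables, SSM relaxes the clauses to obtain an increasing family of sets $B_\varepsilon\subset(0,1)^n$, $0\le\varepsilon\le\varepsilon_0$, where $\varepsilon_0$ may be infinite. The formula has $2^n\ell$ solutions, where $\ell$ is the volume of $B_0$. Let $F(\varepsilon)$ be the volume of $B_\varepsilon$. As in [7], the analysis uses only the following property:

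$$F \text{ is continuous on } [0,\varepsilon_0],\qquad F(0)=\ell\in(0,1),\qquad F(\varepsilon_0)=1. \tag{1}$$

Define the *score* of a point by $D(\mathbf y)=\inf\{\varepsilon:\mathbf y\in B_\varepsilon\}$. By (1), $B_\varepsilon=\{D\le\varepsilon\}$ up to a null set.

Fix $\rho\in(0,1)$. Throughout, $N$ runs over the sample sizes for which $k=\rho N$ is an integer.

**Algorithm 2.1. [i.i.d. SSM]** Start from $\widehat\varepsilon_0=\varepsilon_0$ and repeat for $t=1,2,\dots$

1. **Sampling** Given the past, draw $N$ independent uniform points in $B_{\widehat\varepsilon_{t-1}}$. Let $D^t_{(1)}\le\dots\le D^t_{(N)}$ be their scores, and $K_t$ the number of points in $B_0$.
2. **Stopping rule** If $K_t>k$, stop and return $\widehat T=t-1$ and $\widehat\ell=\rho^{\widehat T}K_t/N$.
3. **Choice of the level** Otherwise choose $\widehat\varepsilon_t\in[D^t_{(k)},D^t_{(k+1)}]$ by any measurable rule, possibly randomized.

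Each step stops with conditional probability at least $\ell^N$, so $\widehat T$ is almost surely finite. Note that $\rho^{\widehat T+1}<\widehat\ell\le\rho^{\widehat T}$.

**Remark:** In [7] the level is any value that keeps exactly $k$ points, and step 3 allows all such values. We record the position of the level through

$$\Delta_t=\frac{F(D^t_{(k+1)})-F(\widehat\varepsilon_t)}{F(\widehat\varepsilon_{t-1})}\quad\text{for } t\le\widehat T,\qquad \Delta_t=0\quad\text{for } t>\widehat T.$$

For $\theta\in[0,1]$, let $R_\theta$ be the rule that tosses an independent coin and takes $D^t_{(k+1)}$ with probability $\theta$, and $D^t_{(k)}$ otherwise. Thus $R_\rho$ is the sample quantile of mean rank $\rho(N+1)$.

## 3 Statistical Analysis

### 3.1 Properties of the estimator

We use three classical facts on the order statistics $U_{(1)}<\dots<U_{(N)}$ of $N$ independent uniform variables on $(0,1)$.

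- The number of variables below $v$ is binomial $(N,v)$. Hence Hoeffding's inequality [10] gives, for $\eta\ge0$,
$$\mathbb P\Big(U_{(j)}\le \tfrac jN-\eta\Big)\le e^{-2N\eta^2},\qquad \mathbb P\Big(U_{(j)}\ge \tfrac{j-1}N+\eta\Big)\le e^{-2N\eta^2}. \tag{2}$$
- There are independent standard exponential variables $E_1,\dots,E_N$ such that (Rényi [11])
$$-\log U_{(j)}=\sum_{i=j}^N \frac{E_i}{i},\qquad 1\le j\le N. \tag{3}$$
- A spacing $S=U_{(k+1)}-U_{(k)}$ has the Beta$(1,N)$ law, so that
$$\mathbb E[S]=\frac1{N+1},\qquad \mathbb E[(NS)^2]\le2. \tag{4}$$

Write $\ell=r\rho^T$, with $T=\lfloor\log\ell/\log\rho\rfloor$ and $r\in(\rho,1]$. If $T=0$, read $\ell^{1/T}$ as $0$.

**Theorem 3.1.** *Under (1), and for any rule in step 3, the output of Algorithm 2.1 satisfies the following as $N\to\infty$.*

1. *Strong consistency: $\widehat\ell\to\ell$ almost surely.*

2. *Number of steps: with $\alpha=\min(\rho-\ell^{1/T},\ \ell^{1/(T+1)}-\rho)$, for every $N$,*
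$$\mathbb P(\widehat T\ne T)\le 2(T+1)e^{-2N\alpha^2}.$$

3. *Asymptotic normality:*
$$\sqrt N\ \frac{\widehat\ell-\ell}{\ell}\xrightarrow{\ \mathcal D\ }\mathcal N(0,\sigma^2),\qquad \sigma^2=T\,\frac{1-\rho}{\rho}+\frac{1-r}{r}.$$

4. *Bias: $\mathbb E[\widehat\ell\,]\ge\ell$ for every $N$, and*
$$N\ \frac{\mathbb E[\widehat\ell\,]-\ell}{\ell}=\frac N\rho\sum_{t=1}^T\mathbb E[\Delta_t]+o(1). \tag{5}$$
*Hence the limit is $T(1-\rho)/\rho$, as stated in [7], if and only if $N\sum_{t\le T}\mathbb E[\Delta_t]\to T(1-\rho)$. If $r<1$, the rule $R_\theta$ gives the limit $T(1-\theta)/\rho$, so that $R_\rho$ gives the stated one.*

**Proof.** *Uniform marks.* Put $p_t=F(\widehat\varepsilon_t)\ge\ell$ for $0\le t\le\widehat T$. Give each point of step $t$ a mark. It is $F(D)/p_{t-1}$ if the score $D$ is positive, and an independent uniform variable on $(0,\ell/p_{t-1})$ otherwise. By (1), given the past, the $N$ marks are independent and uniform on $(0,1)$. Almost surely, $K_t$ is the number of marks not exceeding $\ell/p_{t-1}$.

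After the algorithm stops, keep drawing rows of $N$ fresh uniform marks. The conditional law of a row never depends on the past, so the rows are independent.

Let $U^t_{(j)}$ be the ordered marks of row $t$, and set

$$a_t=U^t_{(k)},\qquad b_t=U^t_{(k+1)},\qquad V_t=b_t-\Delta_t .$$

For $t\le\widehat T$ we have $p_{t-1}a_t\le F(D^t_{(k)})\le p_t\le F(D^t_{(k+1)})=p_{t-1}b_t$, and $V_t=p_t/p_{t-1}$. For $t>\widehat T$ we have $V_t=b_t$. Extend the definition of $p_t$ by $p_t=V_1\cdots V_t$. Then, for all $t\ge1$,

$$a_t\le V_t\le b_t\qquad\text{and}\qquad \widehat T\ge t\iff p_{t-1}b_t>\ell. \tag{6}$$

Indeed, the equivalence is the stopping rule when $t\le\widehat T+1$, and $p_{t-1}b_t$ decreases afterwards.

*Inversion.* Write any $x\in(0,1]$ as $x=\rho^tu$, with an integer $t\ge0$ and $u\in(\rho,1]$, and define $Q(x)=p_t\,U^{t+1}_{(\lceil Nu\rceil)}$. We claim that

$$\widehat\ell\ge x\iff Q(x)\le\ell. \tag{7}$$

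- If $\widehat T=t$, both sides say that $K_{t+1}\ge Nu$.
- If $\widehat T<t$, both hold, since $\widehat\ell>\rho^t\ge x$ and $Q(x)\le p_{t-1}b_t\le\ell$.
- If $\widehat T>t$, both fail, since $\widehat\ell\le\rho^{t+1}<x$ and $Q(x)\ge p_tb_{t+1}>\ell$.

*Strong consistency.* Fix $x=\rho^tu$. By (2) and the Borel–Cantelli lemma, almost surely $a_s,b_s\to\rho$ for each $s$, and $U^{t+1}_{(\lceil Nu\rceil)}\to u$. This holds however the runs for different $N$ are coupled. By (6), $p_t\to\rho^t$ and $Q(x)\to x$. So for all rationals $0<x<\ell<x'\le1$, (7) gives $x\le\widehat\ell<x'$ for $N$ large enough.

*Number of steps.* If $\widehat T<T$, then $a_1\cdots a_T\le\ell$ by (6), so one factor is at most $\ell^{1/T}\le\rho-\alpha$. If $\widehat T>T$, then $b_1\cdots b_{T+1}>\ell$, so one factor exceeds $\ell^{1/(T+1)}\ge\rho+\alpha$. By (2), each of these $2T+1$ events has probability at most $e^{-2N\alpha^2}$.

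*Asymptotic normality.* Fix $z\in\mathbb R$ and let $x_N=\ell(1+z/\sqrt N)$. For large $N$ we have $x_N=\rho^tu_N$, with $t$ fixed, $u_N\in(\rho,1]$ and $u_N\to u$. Here $(t,u)=(T,r)$, unless $r=1$ and $z>0$, in which case $(t,u)=(T-1,\rho)$. Either way,

$$t\,\frac{1-\rho}\rho+\frac{1-u}u=\sigma^2>0.$$

Applying (3) to each row and using $a_s\le V_s\le b_s$, we get

$$-\log Q(x_N)=\sum_{s=1}^t\sum_{i=k+1}^N\frac{E^s_i}{i}+\sum_{i=\lceil Nu_N\rceil}^N\frac{E^{t+1}_i}{i}+e_N,\qquad 0\le e_N\le\sum_{s=1}^t\frac{E^s_k}{k}.$$

The remainder $e_N$ has mean $O(1/N)$. The other terms are independent. Comparing sums with integrals, their total has mean $-\log x_N+O(1/N)$ and variance $(\sigma^2+o(1))/N$. Their third absolute central moments add up to $O(N^{-2})$.

By Lyapunov's central limit theorem, $Z_N=\sqrt N\log(x_N/Q(x_N))$ converges in law to $Z\sim\mathcal N(0,\sigma^2)$. Now (7) gives

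$$\mathbb P\Big(\sqrt N\,\frac{\widehat\ell-\ell}{\ell}\ge z\Big)=\mathbb P\big(Q(x_N)\le\ell\big)=\mathbb P\Big(Z_N\ge\sqrt N\log\big(1+\tfrac z{\sqrt N}\big)\Big)\longrightarrow\mathbb P(Z\ge z).$$

*Bias.* Consider one row of marks and $q\in(0,1]$. Let $K$ be the number of marks not exceeding $q$, and let $b$ be the $(k+1)$-th smallest mark. Then

$$\mathbb E\Big[\frac K{Nq}\,\mathbb 1_{\{b\le q\}}+\frac\rho b\,\mathbb 1_{\{b>q\}}\Big]=1. \tag{8}$$

To see this, let $b'$ be the $k$-th smallest of $N-1$ independent uniform variables. Summing $\frac j{Nq}\mathbb P(K=j)=\binom{N-1}{j-1}q^{j-1}(1-q)^{N-j}$ over $j>k$ shows that the first term contributes $\mathbb P(b'\le q)$. The density $N\binom{N-1}{k}v^k(1-v)^{N-1-k}$ of $b$, multiplied by $\rho/v$, is the density of $b'$. So the second term contributes $\mathbb P(b'>q)$.

Let $M_t=\rho^t/p_t$ for $t\le\widehat T$, and $M_t=\widehat\ell/\ell$ for $t>\widehat T$. Then $M_0=1$ and $0<M_t\le1/\ell$. If step $t$ is carried out, which is decided by the past, then $M_tV_t/b_t$ is $M_{t-1}$ times the variable in (8), with $q=\ell/p_{t-1}$. Otherwise it equals $M_{t-1}$. Hence $\mathbb E[M_tV_t/b_t]=\mathbb E[M_{t-1}]$, that is, $\mathbb E[M_t]-\mathbb E[M_{t-1}]=\mathbb E[M_t\Delta_t/b_t]$. Summing over $t$ and using bounded convergence,

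$$\frac{\mathbb E[\widehat\ell\,]-\ell}{\ell}=\sum_{t\ge1}\mathbb E\Big[\frac{\rho^t}{p_tb_t}\,\Delta_t\Big]\ge0. \tag{9}$$

The error term in (5) is therefore $\sum_t\mathbb E[W_t\,N\Delta_t]$, where

$$W_t=\Big(\frac{\rho^t}{p_tb_t}-\frac1\rho\,\mathbb 1_{\{t\le T\}}\Big)\mathbb 1_{\{t\le\widehat T\}} .$$

Each $W_t$ tends to $0$ almost surely. For $t\le T$ this holds because $p_tb_t\to\rho^{t+1}$. For $t>T$ it follows from consistency, because $\widehat T>T$ forces $\widehat\ell\le\rho^{T+1}<\ell$.

Since $p_t,b_t\ge\ell$ when $t\le\widehat T$, we also have the summable bound $|W_t|\le\rho^t\ell^{-2}+\rho^{-1}\mathbb 1_{\{t\le T\}}$. As $0\le\Delta_t\le b_t-a_t$, the Cauchy–Schwarz inequality and (4) bound the error by $\sum_t(2\,\mathbb E[W_t^2])^{1/2}$. This tends to $0$ by dominated convergence, which proves (5).

Finally, take the rule $R_\theta$, with $r<1$ and $t\le T$. On the event $\{p_{t-1}a_t>\ell\}$ we have $\Delta_t=\xi_t(b_t-a_t)$, where $\xi_t$ is an independent Bernoulli variable of mean $1-\theta$. This event has probability tending to $1$, since $p_{t-1}a_t\to\rho^t>\ell$. By (4) and Cauchy–Schwarz, $N\,\mathbb E[\Delta_t]\to1-\theta$. ∎

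### 3.2 Remarks and comments

**Number of steps** If $r=1$, then $\alpha=0$ and part 2 is trivial. This cannot be avoided: by part 3, $\mathbb P(\widehat T<T)=\mathbb P(\widehat\ell>\ell)\to1/2$.

**Bias** Under $R_1$ all the $\Delta_t$ vanish, and (9) recovers the unbiasedness proved in [3]. By (4) and (5), the relative bias of any rule lies between $0$ and $(T/\rho+o(1))/N$. When $r<1$, the rule $R_0$ attains the upper bound.

**Interpolated levels** Suppose that $r<1$ and that $F$ has a continuous positive derivative on $(0,\varepsilon_0)$. Then the deterministic rule $\widehat\varepsilon_t=(1-\theta)D^t_{(k)}+\theta D^t_{(k+1)}$ has the same limiting bias as $R_\theta$. Indeed, for $t\le T$ both scores tend to $F^{-1}(\rho^t)$, so $\Delta_t/(b_t-a_t)\to1-\theta$ by the mean value theorem, and (4) applies as before. In this case the constant of [7] is that of the usual interpolated quantile of rank $\rho(N+1)$.

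## 4 Conclusions

Under the continuity assumption (1), the theory of the i.i.d. SSM follows from the identities (7) and (9). Consistency, the bound on the number of steps and asymptotic normality hold as stated in [7] for every choice of levels. The bias depends on that choice through (5). The independence of the rows is essential to our argument, so it does not cover a Gibbs sampler run for finitely many sweeps. For results with Markov chain resampling, see [6].

## 5 Appendix: Bias of the Binary Search

The binary search of [7] bisects $[0,\widehat\varepsilon_{t-1}]$ until a midpoint keeps exactly $k$ points. We show that the stated constant can fail for this rule too.

**Proposition 5.1.** *In addition to (1), assume that $\varepsilon_0<\infty$, that $r<1$, and that $F$ is $C^2$ with $F'>0$ on $(0,\varepsilon_0)$. Then the binary search gives*
$$N\,\frac{\mathbb E[\widehat\ell\,]-\ell}{\ell}\longrightarrow\frac T{2\rho}.$$

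**Proof.** By (5), it suffices to show that $N\,\mathbb E[\Delta_t]\to1/2$ for each $t\le T$. Almost surely, step $t$ is carried out for large $N$, and $p_{t-1}\to\rho^{t-1}$. The conditional mean of $N\Delta_t$ given the past is at most $1$. By dominated convergence we may therefore condition on the past, and treat $\widehat\varepsilon_{t-1}$ as a deterministic sequence with $p_{t-1}\to\rho^{t-1}$.

Put $G=F/p_{t-1}$, $(d,d')=(D^t_{(k)},D^t_{(k+1)})$ and $m=G^{-1}(\rho)$. Then $m\to F^{-1}(\rho^t)\in(0,\varepsilon_0)$. Cut $[0,\widehat\varepsilon_{t-1}]$ into $2^j$ equal cells, where $N^{2/3}\le2^j<2N^{2/3}$. Let $A$ be the event that $d$ and $d'$ lie inside the same cell, and that this cell meets the window $[m-N^{-2/5},m+N^{-2/5}]$.

By (2), both scores lie in the window with probability tending to $1$. The window contains $O(N^{4/15})$ cell endpoints. Each of them separates $d$ from $d'$ with probability at most $\max_v\binom Nk v^k(1-v)^{N-k}=O(N^{-1/2})$. Thus $\mathbb P(A)\to1$.

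On $A$, the search reaches the common cell and continues inside it. Reflecting $[d,d']$ about the centre of the cell therefore exchanges $d'-\widehat\varepsilon_t$ and $\widehat\varepsilon_t-d$, outside a null set. This reflection preserves $A$ and Lebesgue measure, and it moves $(d,d')$ by a vector $(s,s)$ with $s=O(N^{-2/3})$.

On $A$, the density of $(d,d')$ is proportional to

$$G(d)^{k-1}\,(1-G(d'))^{N-k-1}\,G'(d)\,G'(d').$$

Its logarithmic derivative in the direction $(1,1)$ is $O(N^{3/5})$. Indeed, the first two factors contribute $NG'(m)+O(N^{3/5})$ and $-NG'(m)+O(N^{3/5})$, and the last two contribute $O(1)$. So the reflection changes the density by a factor $1+O(N^{-1/15})$.

Since $G'=(1+o(1))G'(m)$ uniformly on the cells concerned, it follows that

$$\mathbb E\big[(G(d')-G(\widehat\varepsilon_t))\mathbb 1_A\big]=(1+o(1))\ \mathbb E\big[(G(\widehat\varepsilon_t)-G(d))\mathbb 1_A\big].$$

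The left side is $\mathbb E[\Delta_t\mathbb 1_A]$, and the two expectations add up to $\mathbb E[(b_t-a_t)\mathbb 1_A]$. By (4) and Cauchy–Schwarz, this sum is $(1+o(1))/N$, and $\mathbb E[\Delta_t\mathbb 1_{A^c}]=o(1/N)$. Hence $N\,\mathbb E[\Delta_t]\to1/2$. ∎

**Example 5.1.** Take the formula $x_1\wedge x_2$, with the smoothing function $g_\varepsilon=\mathbb 1_{[1/2-\varepsilon,1]}$ of [7]. Then $B_\varepsilon=[1/2-\varepsilon,1)^2$ up to a null set, $F(\varepsilon)=(1/2+\varepsilon)^2$ and $\varepsilon_0=1/2$. For $\rho=1/3$ we have $\ell=1/4$, $T=1$ and $r=3/4$. The binary search gives the limit $3/2$, whereas $T(1-\rho)/\rho=2$.
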